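# Oscillation modes of a neural field model from a count of spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Esnaola-Acebes, Roxin, Avitabile and Montbrió for the oscillation modes of a ring of excitatory and inhibitory quadratic integrate-and-fire (QIF) neurons. The setting is theirs: the thermodynamic limit, infinite peak and reset potentials, instantaneous synapses, Lorentzian currents, and Lorentzian initial voltages whose parameters depend analytically on the current. We show that the number of spikes fired by one neuron is the boundary value of a harmonic function of its current and of its initial voltage. Poisson's formula then replaces a whole population by a single neuron with a complex current. This yields the exact neural field model with no continuity equation, no ansatz for the evolving density, and no contour at infinity. Its linearization about any homogeneous steady state gives the frequencies of the modes, their common decay rate, and the Turing boundary.

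## I. Introduction

Neural field models (NFMs) have served since the 1970s to describe cortical tissue by a firing rate that varies continuously in space [1,2]. The classical models are postulated rather than derived, and they keep no record of how synchronous the spikes are. For theta neurons, or equivalently QIF neurons [3], the theory of Ott and Antonsen [4] has led to exact macroscopic equations that retain this information [5–7].

Esnaola-Acebes *et al.* [8] used such a model, the QIF-NFM, to explain the damped standing waves of a ring network. Their main result is a formula for the eigenvalues of the spatially homogeneous state. Their proof follows Ref. [7]. It substitutes a Lorentzian ansatz into a continuity equation and obtains the firing rate as a flux at infinite voltage. It then continues the parameters of the ansatz to complex currents and averages them by residues. The resulting equations are rescaled, linearized and diagonalized.

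Later work has clarified several of these steps. The ansatz is explained by the action of Möbius maps on densities [9,10], with the average over currents left as a separate step. Arbitrary initial densities can be treated with additional macroscopic variables [11]. The linearization can be done in complex form [12]. For stationary states, the population rate can be found by averaging the frequencies of single neurons [13].

Here we average over single neurons in the time-dependent problem. Since the neurons interact only through spikes, it suffices to know how many spikes they fire. One identity, Eq. (A3), shows that this integer extends to a harmonic function, and its mean is therefore the value of that function at one point. The same identity supplies the estimate that justifies the averaging, a step that is formal in Ref. [8].

The ingredients come from the spectral theory of Schrödinger operators. Counting zeros by an angle is due to Prüfer [14]. Johnson and Moser [15] studied the rotation number as the boundary value of a harmonic function. Lloyd [16] found that an average over Lorentzian disorder makes the energy complex; see also Ref. [17]. Letac [18] characterized the maps that preserve Lorentzian distributions. Our contribution is to apply these ideas to the spike count over a finite time. The equations and eigenvalues that we obtain are those of Ref. [8].

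## II. Ring networks of QIF neurons in the thermodynamic limit

Each point $\phi\in[-\pi,\pi)$ of the ring carries an excitatory ($e$) and an inhibitory ($i$) population. The connectivity kernels are real, even and integrable, with Fourier series

$$
J^{e,i}(\phi)\sim J^{e,i}_0+2\sum_{K\ge1}J^{e,i}_K\cos K\phi .
\tag{1}
$$

We put $J_K=J^e_K-J^i_K$, and write $(J*R)(\phi)=\frac1{2\pi}\int_{-\pi}^{\pi}J(\phi-\phi')R(\phi')\,d\phi'$.

The voltage of a neuron with constant current $\eta$ obeys

$$
\tau\dot v=v^2+\eta+I(t),\qquad \tau>0 .
\tag{2}
$$

When $v$ reaches $+\infty$, the neuron spikes and restarts from $-\infty$. Let $n(t)$ be its number of spikes in $(0,t]$, and let $\langle\cdot\rangle$ denote the average over its population. The firing rate $R$ of that population is defined by

$$
\langle n(t)\rangle=\int_0^tR(s)\,ds .
\tag{3}
$$

With instantaneous synapses, the common input at $\phi$ is

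$$
I^{e,i}=\tau S+P^{e,i},\qquad S=J^e*R^e-J^i*R^i .
\tag{4}
$$

We take the stimuli $P^{e,i}$ piecewise continuous in time and the rates continuous in time. All fields are measurable in $\phi$ and bounded on bounded time intervals.

It remains to specify the populations. Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}=\mathbb H\cup\mathbb R$. For $z\in\mathbb H$, let $L_z$ be the Lorentzian distribution with center $\operatorname{Re}z$ and half-width $\operatorname{Im}z$. For real $z$, let it be the point mass at $z$. We assume

$$
\eta\sim L_\zeta,\quad \zeta=\bar\eta+\mathrm i\Delta,\quad \Delta>0,
\qquad\text{and}\qquad
v(0)\sim L_{h(\eta)}\ \text{ given }\eta .
\tag{5}
$$

Here $h:\overline{\mathbb H}\to\overline{\mathbb H}$ is continuous, and holomorphic in $\mathbb H$. It may depend on $\phi$ and on the population. These are the states used in Refs. [7,8], with the required analyticity made explicit. They include all constant $h$ and, as we shall see, the asynchronous states.

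## III. The neural field model and its modes of oscillation

Consider first one population satisfying (5), driven by any bounded, piecewise continuous real input $I$. Let $Z$ solve the single-neuron equation (2) with complex data:

$$
\tau\dot Z=Z^2+\bar\eta+\mathrm i\Delta+I(t),\qquad Z(0)=h(\zeta).
\tag{6}
$$

In Appendix A we prove the following statement.

*The solution $Z(t)$ exists and lies in $\mathbb H$ for all $t>0$, and*

$$
\langle n(t)\rangle=\frac1{\pi\tau}\int_0^t\operatorname{Im}Z(s)\,ds .
\tag{7}
$$

*Moreover, the voltages at time $t$ have distribution $L_{Z(t)}$.*

Hence $Z=V+\mathrm i\pi\tau R$, where $V$ is the principal-value mean of the voltages. With the input (4), the imaginary and real parts of (6) are the QIF-NFM:

$$
\begin{aligned}
\tau\,\partial_tR^{e,i}&=\frac{\Delta}{\pi\tau}+2R^{e,i}V^{e,i},\\
\tau\,\partial_tV^{e,i}&=(V^{e,i})^2+\bar\eta-(\pi\tau R^{e,i})^2+\tau S+P^{e,i}.
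\end{aligned}
\tag{8}
$$

Conversely, take a solution of (8) with $Z(0)=h(\zeta)$, and drive the neurons with the input (4) computed from it. By (7) and uniqueness for (6), they fire at exactly the rates $R^{e,i}$. The reduction is thus exact in both directions.

### A. Effective model

Suppose that $P^e=P^i$, and that $Z^e=Z^i$ initially. Then both populations solve the same problem (6), and they remain equal. They are described by one copy of (8) with $S=(J^e-J^i)*R$, the effective model of Ref. [8].

### B. Spatially homogeneous states and their spectrum

Set $P^{e,i}=0$. In a stationary, spatially homogeneous state (SHS), both populations receive the same constant input $I_*$. Equation (6) then has a single equilibrium in $\overline{\mathbb H}$, namely $Z_*=\mathrm i\sqrt{\zeta+I_*}$, with the principal square root. Therefore $R^e=R^i=R_*$ and $I_*=\tau J_0R_*$, where

$$
R_*=\frac{\sqrt{x+\sqrt{x^2+\Delta^2}}}{\sqrt2\,\pi\tau},\qquad
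x=\bar\eta+\tau J_0R_*,\qquad
V_*=-\frac{\Delta}{2\pi\tau R_*}.
\tag{9}
$$

The corresponding asynchronous state of the neurons is (5) with $h(\eta)=\mathrm i\sqrt{\eta+I_*}$. We write

$$
\frac{2Z_*}{\tau}=-\gamma+\mathrm i\omega,\qquad
\gamma=\frac{\Delta}{\pi\tau^2R_*},\qquad \omega=2\pi R_* .
\tag{10}
$$

We can now state the main result of Ref. [8], whose proof is completed in Appendix B.

*Linearize the QIF-NFM (8) about any SHS. For each $K=0,1,2,\dots$, the perturbations proportional to $\cos K\phi$ have four eigenvalues. Two belong to the effective model:*

$$
\boxed{\;\lambda_{K\pm}=-\frac{\Delta}{\pi\tau^2R_*}\pm2\pi R_*\sqrt{\frac{J_K}{2\pi^2\tau R_*}-1}\;}
\tag{11}
$$

*The other two are $-\gamma\pm\mathrm i\omega$, whatever the connectivity. For $K\ge1$, the perturbations proportional to $\sin K\phi$ have the same four eigenvalues. The linearization has no other spectrum on square-integrable perturbations.*

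In particular, the pair (11) is oscillatory exactly when $J_K<J^o\equiv2\pi^2\tau R_*$. Its frequency is then $R_*\sqrt{1-J_K/J^o}$, and its decay rate is $\gamma$ for every $K$.

### C. Turing boundary

Every nonreal eigenvalue has real part $-\gamma<0$, so stability can only be lost through a zero eigenvalue. By (11), this occurs when $2R_*J_K/\tau=\gamma^2+\omega^2$, that is, at

$$
J_K=J^T\equiv\frac{2|Z_*|^2}{\tau R_*}.
$$

The whole spectrum lies in the open left half-plane if and only if $J_K<J^T$ for all $K\ge0$. For a balanced kernel, $J_0=0$, we have $|Z_*|^2=\sqrt{\bar\eta^2+\Delta^2}$, and (9) gives the two boundaries of Ref. [8]:

$$
J^o=\sqrt2\,\pi\sqrt{\bar\eta+\sqrt{\bar\eta^2+\Delta^2}},\qquad
J^T=2\pi\sqrt{\frac{2\bar\eta^2+2\Delta^2}{\bar\eta+\sqrt{\bar\eta^2+\Delta^2}}}.
\tag{12}
$$

## IV. Conclusions

We have obtained the QIF-NFM and its oscillation modes by counting spikes. A population of the form (5) behaves as one complex neuron, and the relaxation rate $2Z_*/\tau$ of that neuron fixes both $\gamma$ and $\omega$. Real synaptic feedback changes only the constant term in the quadratic equation for $\lambda+\gamma$. This is why all oscillatory modes decay at the same rate.

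The count also covers neurons that start at rest and are made to fire by a stimulus. Their conditional voltage distribution has zero width, so in the residue method their spikes appear as poles on the contour. Here they need no separate estimate.

As in Ref. [8], the thermodynamic limit is our starting point, and the spectrum is that of the QIF-NFM. We have not addressed convergence of finite networks, initial states outside (5), or the weakly nonlinear and numerical study of bumps in Ref. [8].

## Appendix A: Derivation of the neural field model

We measure time in units of $\tau$, and fix $M>0$ with $|I|\le M$ on the time interval considered.

### One neuron with complex data

For $\eta,v_0\in\overline{\mathbb H}$, put $a=\eta+I(t)$ and solve the linear system

$$
\dot u=-p,\qquad \dot p=au,\qquad u(0)=1,\quad p(0)=v_0 .
\tag{A1}
$$

The functions $u$ and $p$ are entire in $(\eta,v_0)$ and never vanish together. Their ratio $v=p/u$ solves $\dot v=v^2+a$. Since $\frac{d}{dt}(p\bar u)=a|u|^2-|p|^2$,

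$$
\operatorname{Im}(p\bar u)(t)=\operatorname{Im}v_0+\operatorname{Im}\eta\int_0^t|u|^2ds .
\tag{A2}
$$

There are thus two cases. If $\eta$ and $v_0$ are both real, $v$ is the QIF neuron, and its spikes are the zeros of $u$, which are simple. Otherwise (A2) is positive for $t>0$, so $u$ never vanishes, $v(t)\in\mathbb H$, and we set $n(t)=0$. The solution $Z$ of (6) is of this second kind.

### Counting the spikes

Fix $t$ and define

$$
\Theta(\eta,v_0)=\pi n(t)+\int_0^t\operatorname{Im}v\,ds .
$$

Only the first term is present for a real neuron, and only the second otherwise. For any $k>0$ we have, between spikes,

$$
\frac{d}{dt}\log(v+\mathrm ik)=\frac{v^2+a}{v+\mathrm ik}=v-\frac{\mathrm ikv-a}{v+\mathrm ik}.
$$

At each spike, $\arg(v+\mathrm ik)\in[0,\pi]$ jumps from $0$ to $\pi$. Integrating the imaginary part therefore gives, in both cases,

$$
\Theta=\Big[\arg(v+\mathrm ik)\Big]_0^t+\operatorname{Im}\int_0^t\frac{\mathrm ikp-au}{p+\mathrm iku}\,ds .
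\tag{A3}
$$

Because $\operatorname{Im}(p\bar u)\ge0$, the denominator satisfies $|p+\mathrm iku|^2\ge|p|^2+k^2|u|^2>0$. Taking $k=1$ shows that $\Theta$ is continuous on $\overline{\mathbb H}^2$ wherever $u(t)\ne0$. Taking $k^2=|\eta|+M$ bounds the integrand by $k+|a|/k\le2k$, so that

$$
0\le\Theta\le\pi+2t\sqrt{|\eta|+M}.
\tag{A4}
$$

### Average over the population

We use Poisson's formula in the following form. Let $f$ be defined on $\overline{\mathbb H}$, harmonic in $\mathbb H$, continuous at almost every real point, and bounded by $C(1+|z|)^{1/2}$. Then

$$
\int_{\mathbb R}f\,dL_z=f(z),\qquad z\in\overline{\mathbb H}.
\tag{A5}
$$

This is trivial for real $z$. Otherwise, the map $m(w)=\operatorname{Re}z+\mathrm i\operatorname{Im}z\,\frac{1+w}{1-w}$ sends the unit disk to $\mathbb H$, and the uniform measure on the unit circle to $L_z$. The mean of $f\circ m$ over $|w|=\rho<1$ equals $f(z)$. Now let $\rho\to1$. Since $2|1-\rho e^{\mathrm i\theta}|\ge|1-e^{\mathrm i\theta}|$, the integrand is dominated by a multiple of $|1-e^{\mathrm i\theta}|^{-1/2}$, and (A5) follows.

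By (A4), $\langle n(t)\rangle$ is finite. It is also nondecreasing, so it has at most countably many jumps. Suppose first that $t$ is not one of them, so that a spike exactly at $t$ has probability zero. We apply (A5) twice:

$$
\langle\Theta\rangle=\int\Theta\big(\eta,h(\eta)\big)\,L_\zeta(d\eta)=\Theta\big(\zeta,h(\zeta)\big).
\tag{A6}
$$

The first application is in $v_0$, at fixed real $\eta$, and the second is in $\eta$, with $v_0=h(\eta)$. In both, (A4) gives the required bound. In both, the function is harmonic in $\mathbb H$, where it is the imaginary part of the holomorphic function $\int_0^tp/u\,ds$.

It remains to check that the discontinuities, which require $u(t)=0$, form null sets. In the first application there is at most one, since $u(t)$ is affine in $v_0$ and not identically zero. In the second, $u(t)=0$ means that $h(\eta)$ is real and that the neurons with current $\eta$ all spike at $t$. Such $\eta$ form a null set by our choice of $t$.

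Equation (A6) reads

$$
\pi\langle n(t)\rangle=\int_0^t\operatorname{Im}Z\,ds .
$$

The left side is monotone and the right side is continuous, so the equality extends to all $t$, and there are in fact no jumps. This proves (7), which is all that is needed to close the equations for the network.

To identify $\operatorname{Re}Z$, replace $\Theta$ in (A6) by $e^{\mathrm iqv(t)}$ with $q>0$, set to zero where $u(t)=0$. This function is bounded by one, and is holomorphic wherever $u(t)\neq0$. The same two steps give $\langle e^{\mathrm iqv(t)}\rangle=e^{\mathrm iqZ(t)}$, which is the characteristic function of $L_{Z(t)}$. ∎

## Appendix B: Linear stability of the homogeneous state

Write $Z^{e,i}=Z_*+z^{e,i}$, with $z^{e,i}=b^{e,i}+\mathrm i\pi\tau r^{e,i}$. By (6) and (10), the linearized equations are

$$
\partial_tz^{e,i}=(-\gamma+\mathrm i\omega)\,z^{e,i}+J^e*r^e-J^i*r^i .
\tag{B1}
$$

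Convolution with $J^{e,i}$ multiplies $\cos K\phi$ and $\sin K\phi$ by $J_K^{e,i}$. Each of these functions therefore gives an invariant block of real dimension four.

The synaptic term is the same for both populations, so

$$
\partial_t(z^e-z^i)=(-\gamma+\mathrm i\omega)(z^e-z^i).
$$

Each block is thus block triangular, and the difference $z^e-z^i$ contributes the eigenvalues $-\gamma\pm\mathrm i\omega$. On the invariant plane $z^e=z^i=b+\mathrm i\pi\tau r$, Eq. (B1) becomes

$$
(\partial_t+\gamma)\,r=\frac{2R_*}{\tau}\,b,\qquad
(\partial_t+\gamma)\,b=(J_K-2\pi^2\tau R_*)\,r .
$$

The two remaining eigenvalues therefore solve

$$
(\lambda+\gamma)^2=\frac{2R_*}{\tau}\big(J_K-2\pi^2\tau R_*\big),
\tag{B2}
$$

which is (11).

Finally, $J_K^{e,i}\to0$ by the Riemann–Lebesgue lemma. The blocks converge to the uncoupled block, whose eigenvalues $-\gamma\pm\mathrm i\omega$ are already listed. At any $\lambda$ outside the list, their resolvents are consequently bounded uniformly in $K$. By Parseval's identity, such a $\lambda$ is not in the spectrum. ∎
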